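# Sharp dimension thresholds for joint normality in the directed sparse β model with known supports

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the directed sparse β model with known supports, Xu and Feng established asymptotic normality for a fixed number of coordinates of the maximum likelihood estimator (MLE). We determine how many coordinates can be jointly normal, uniformly over convex sets. Let $V_k$ be the variance of the degree attached to the $k$th supported parameter. We allow self-loops and assume that the $V_k$ grow polynomially and that the supported nodes carry a polynomially small share of the expected edges. Then the whole MLE is asymptotically normal if and only if $\sum_kV_k^{-1}\to0$. Under one further bound on the support size, the same criterion holds for every subvector, and for an explicit corrected statistic the criterion becomes $\sum_kV_k^{-2}\to0$. When the $V_k$ are of a common order, no function of the sufficient statistics with the dimension of the MLE can pass this second threshold.

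**Keywords:** statistical network model; degree heterogeneity; sparsity; high-dimensional central limit theorem; convex distance

**2020 Mathematics Subject Classification:** 05C80; 60F05; 62F12

## 1 Introduction

Degrees in observed networks vary widely. The β model and its directed versions describe this variation by giving each node its own parameters [1, 2]. In fairly dense networks, the maximum likelihood estimator (MLE) is consistent, and any fixed number of its coordinates are asymptotically normal [2–4]. To reach sparse networks, Ref. [5] added a global parameter and set most nodal parameters to zero. Xu and Feng [6] carried this idea over to the directed sparse β model (DSβM). Their Theorem 1 takes the supports as known and gives joint normality for the global parameter and a fixed number of local parameters.

Later or related limit theorems for $l_1$-penalized estimators [7] and for cycle counting estimators [8] also concern a fixed number of coordinates. For growing dimension, there are normality results for an $l_2$-regularized estimator [9], Wilks theorems [10], and simultaneous inference for a moment estimator [11], all for undirected networks. To our knowledge, none of these gives a necessary and sufficient condition for normality over convex sets.

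General Berry–Esseen bounds do not settle the question. For $q$ coordinates with degree variances of order $V$, even the linear term of the MLE is covered only for $q=o(V^{2/5})$ by Ref. [12], and for $q\ll V^{2/3}$, up to logarithms, by Ref. [13].

Under conditions (A1)–(A3) below, we show that the exact threshold for the MLE is $q=o(V)$, and that an explicit correction moves it to $q=o(V^2)$. For the whole parameter vector, the discreteness of the degrees rules out any further gain. The first threshold is the analogue of the condition "dimension squared is small relative to sample size" in exponential families [14].

Several ingredients are known. The correction is a second-order form of the modified signed root [15]. Smoothing counts to compare them with Gaussian variables follows Ref. [16]. Near independence of the two degree sequences was studied for homogeneous random graphs in Ref. [17]. We also use Nazarov's perimeter bound [18] and adapt a convex hull argument of Elekes [19].

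Section 2 gives the model and the conditions, Section 3 states the results, and Section 4 concludes. All proofs are in the supporting information that follows.

## 2 Directed sparse β models

Let $\sigma(x)=e^x/(1+e^x)$. The entries $A_{ij}$, $1\le i,j\le n$, of the adjacency matrix are independent Bernoulli variables with
$$p_{ij}=\sigma(\mu+\alpha_i+\beta_j).$$
The vectors $\boldsymbol\alpha$ and $\boldsymbol\beta$ are nonnegative and vanish outside known sets $S_\alpha$ and $S_\beta$, of sizes $s_1$ and $s_2$. All parameters may depend on $n$.

Let $S$ be the disjoint union of $S_\alpha$ and $S_\beta$, and let $s=s_1+s_2\ge1$. For $k=i\in S_\alpha$, put
$$a_k=\alpha_i,\qquad d_k=\sum_{j=1}^nA_{ij},\qquad m_k(x)=\sum_{j=1}^n\sigma(x+\beta_j).$$
For $k\in S_\beta$, exchange rows with columns and $\boldsymbol\alpha$ with $\boldsymbol\beta$. With $\theta_k=\mu+a_k$, the variance and skewness of $d_k$ are
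$$V_k=m_k'(\theta_k),\qquad \lambda_k=m_k''(\theta_k)/V_k^{3/2}.$$
The total number of edges $d_+$ and the degrees $(d_k)_{k\in S}$ are sufficient statistics. We also write
$$p=\sigma(\mu),\quad p_k=\sigma(\theta_k),\quad N=n^2\sigma'(\mu),\quad v_k=n\sigma'(\theta_k),\quad \varepsilon=\sum_{k\in S}\frac{p_k}{np}.$$

For a fixed $\kappa>0$, consider the following conditions.

- **(A1)** $\min_{k\in S}v_k\ge n^\kappa$.
- **(A2)** $\varepsilon\le n^{-\kappa}$.
- **(A3)** $\varepsilon s^2\le n^{-\kappa}N$.

Condition (A2) says that the supported nodes carry a small share of the edges, and it implies $V_k\sim v_k$. The local parameters need not have a common order of magnitude.

As in Ref. [6], $\bar o(b_n)$ means $O(n^{-c}b_n)$ for some $c>0$. That paper takes
$$\mu=-\gamma\log n+\mu^*,\qquad \alpha_i=\alpha\log n+\alpha_i^*,\qquad \beta_j=\beta\log n+\beta_j^*\tag{1}$$
on the supports, with $\alpha,\beta\in[0,1)$, $0\le\gamma-\alpha-\beta<1$, and starred quantities of order $o(\log n)$.

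Its Theorem 1 must be read with $\gamma-\alpha<1$ and $\gamma-\beta<1$. For example, if $\gamma=3/2$, $\alpha=\beta=3/10$ and $s_1=s_2=1$, then the node in $S_\alpha$ has out-degree zero with probability tending to one. We include these two inequalities in (1).

Under (1), we have $N=n^{2-\gamma+o(1)}$ and $v_i=n^{1-\gamma+\alpha+o(1)}$ on $S_\alpha$, and likewise on $S_\beta$. Thus (A1) holds. The consistency hypothesis of Ref. [6],
$$s_1=\bar o(n^{1-\alpha}),\qquad s_2=\bar o(n^{1-\beta}),\tag{2}$$
implies (A2), because $p_k/p\le e^{a_k}$. Its normality hypothesis, $s_1=\bar o(n^{(1-\alpha)/2})$ and $s_2=\bar o(n^{(1-\beta)/2})$, also implies $s^2=o(N)$ and hence (A3).

## 3 Parameter estimation in DSβM

Let $(\hat\mu,(\hat a_k)_{k\in S})$ maximize the likelihood over $\mathbb R^{1+s}$. A hat denotes evaluation at this MLE. We show below that the MLE exists with probability tending to one; when it does not, all statistics are set to zero.

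For a random vector $X$ and a standard normal vector $G$ of the same dimension, define
$$\Delta(X)=\sup_{K\text{ convex}}|\mathbb P(X\in K)-\mathbb P(G\in K)|.$$
For a nonempty set $F\subset S$, which may depend on $n$, put
$$\tau_1(F)=\sum_{k\in F}V_k^{-1},\qquad \tau_2(F)=\sum_{k\in F}V_k^{-2}.$$
We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

### 3.1 MLE with known supports

Let $W_F=(W_0,(W_k)_{k\in F})$, where
$$W_0=\sqrt N(\hat\mu-\mu),\qquad W_k=\sqrt{V_k}(\hat a_k-a_k).$$

**Theorem 1.** Assume (A1) and (A2), and assume that either $F=S$ or (A3) holds. Then, for a constant $C$ depending only on $\kappa$,
$$2\Phi\Big(\tfrac14\sqrt{\tau_1(F)}\Big)-1-\bar o(1)\le\Delta(W_F)\le C\sqrt{\tau_1(F)}+\bar o(1).$$
In particular, $\Delta(W_F)\to0$ if and only if $\tau_1(F)\to0$, and $\Delta(W_F)\to1$ if $\tau_1(F)\to\infty$.

For fixed $|F|$, this gives the four normal limits in Theorem 1(ii) of Ref. [6], and Lemma 2 below gives the consistency in its part (i). The MLE there is restricted to a box. It agrees with ours with probability tending to one when the true value stays a fixed distance from the boundary. Substituting the orders of $V_k$ gives the following consequence.

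**Corollary 1.** Assume (1) with bounded starred quantities, and assume (2).

(i) We have $\Delta(W_S)\to0$ if and only if $s_1=o(n^{1-\gamma+\alpha})$ and $s_2=o(n^{1-\gamma+\beta})$.

(ii) Suppose also that $s=O(n^{1-\gamma/2})$. If $F$ consists of $A\subset S_\alpha$ and $B\subset S_\beta$, then $\Delta(W_F)\to0$ if and only if $|A|=o(n^{1-\gamma+\alpha})$ and $|B|=o(n^{1-\gamma+\beta})$.

### 3.2 A corrected statistic and its optimality

Put $\widehat W_k=\hat V_k^{1/2}(\hat a_k-a_k)$, and define $W_F^*=(W_0^*,(W_k^*)_{k\in F})$ by
$$W_0^*=\hat N^{1/2}(\hat\mu-\mu),\qquad W_k^*=\widehat W_k-\frac{\hat\lambda_k}{6}(\widehat W_k^2-1).$$
Each coordinate involves only the data and the parameter it concerns, so $W_F^*$ can be inverted to give confidence sets.

**Theorem 2.** Assume (A1)–(A3). Then
$$\Delta(W_F^*)\le C\tau_2(F)^{1/5}+\bar o(1),$$
and $\Delta(W_F^*)\to0$ if and only if $\tau_2(F)\to0$.

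The next result applies to every nonrandomized function of the sufficient statistics, and in particular to every transformation of the MLE.

**Theorem 3.** Assume (A1) and (A2), and let $\bar V$ be the geometric mean of $(V_k)_{k\in S}$. Let $X\in\mathbb R^{1+s}$ be any function of $d_+$, $(d_k)_{k\in S}$ and the true parameters. If $\Delta(X)\to0$, then $s=o(\bar V^2)$.

When the $V_k$ have bounded ratios, $s=o(\bar V^2)$ is equivalent to $\tau_2(S)\to0$. Under (A1)–(A3), the statistic $W_S^*$ is then asymptotically normal whenever any such $X$ is.

For example, take $\alpha=\beta=0$ and $\gamma=4/5$ in (1), with bounded starred quantities and $s=O(n^{3/5})$. The whole MLE is asymptotically normal exactly when $s=o(n^{1/5})$. The corrected statistic is asymptotically normal exactly when $s=o(n^{2/5})$, and no function of the sufficient statistics does better. Both thresholds lie inside the range $s=\bar o(n^{1/2})$ considered in Ref. [6].

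## 4 Conclusions

Under (A1)–(A3), joint normality in the DSβM has two exact thresholds. The MLE fails at the first because the small biases of its coordinates add up along one direction. The corrected statistic fails at the second because a convex set can then detect that the degrees are integers.

Like Theorem 1 of Ref. [6], our results assume known supports and allow self-loops. We do not claim that (A3) is necessary, or that the exponent $1/5$ in Theorem 2 is optimal.

## Supporting information

### S1 Preliminaries

Throughout, (A1) and (A2) hold, $n$ is large, and $\ell=\log n$. Implied constants depend only on $\kappa$. A random quantity is $\bar o_p(1)$ if it is $\bar o(1)$ outside an event of probability $\bar o(1)$. We write $|\cdot|$ for the Euclidean norm, and $w_{ij}=p_{ij}(1-p_{ij})$.

For each fixed $r\ge1$ we have $|\sigma^{(r)}|\lesssim\sigma'$, and also $\sigma'(x+y)\le e^{|y|}\sigma'(x)$. Hence $m_k'(x)\asymp V_k$ and $|m_k^{(r)}(x)|\lesssim V_k$ for $|x-\theta_k|\le1$.

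Both $\log\sigma$ and $\log\sigma'$ are concave, and the local parameters are nonnegative. Therefore
$$w_{ij}\le v_iv_j/N,\qquad p_{ij}\le p_ip_j/p\qquad(i\in S_\alpha,\ j\in S_\beta).\tag{3}$$
Since $p_k\ge p$ and $v_k/N\le p_k/(np)$, it follows that
$$\sum_{k\in S}v_k\le\varepsilon N,\quad s\le\varepsilon n,\quad V_k=v_k(1+O(\varepsilon)),\quad m_k''(\theta_k)=v_k(1-2p_k+O(\varepsilon)).\tag{4}$$
Moreover, $\sum_{i,j}w_{ij}\lesssim N$, $N\ge n^{2\kappa}$, $s/N\le n^{-2\kappa}$ and $|\theta_k|\le\ell$. Put
$$\eta=\frac{\ell}{\sqrt N}+\frac{\ell^3s}{N},\qquad\rho=\eta\sqrt{\varepsilon N}.$$
Then $\eta=\bar o(1)$, and $\rho=\bar o(1)$ under (A3).

We use the following theorem of Nazarov [18]: the perimeter of a convex set with respect to a nonsingular law $N(0,\Sigma)$ is at most $C\|\Sigma^{-1}\|_{\rm HS}^{1/2}$, where $C$ is absolute and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

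For a positive definite matrix $M$, let $E=\{x:x^\top M^{-1}x\le1\}$ and $K\ominus E=\{x:x+E\subset K\}$. Apply the theorem to $M^{-1/2}G$ and integrate over the inner and outer parallel sets, which are convex. For every convex $K$, this gives
$$\mathbb P\big(G\in(K+E)\setminus(K\ominus E)\big)\lesssim\|M\|_{\rm HS}^{1/2}.\tag{5}$$

**Lemma 1.** If $\mathbb P(X-X'\notin E)\le b$, then $|\Delta(X)-\Delta(X')|\le b+C\|M\|_{\rm HS}^{1/2}$.

*Proof.* We have $\mathbb P(X'\in K\ominus E)-b\le\mathbb P(X\in K)\le\mathbb P(X'\in K+E)+b$. Apply (5), and then exchange $X$ and $X'$. ∎

### S2 Expansion of the MLE

Use the coordinates $\theta_0=\mu$ and $(\theta_k)_{k\in S}$. The logit of $p_{ij}$ is $\langle x_{ij},\theta\rangle$. Here $x_{ij}$ equals $e_0$, $e_i$, $e_j$ or $e_i+e_j-e_0$, according as neither index, only $i$, only $j$, or both indices lie in their respective supports. Let
$$U=\sum_{i,j}x_{ij}(A_{ij}-p_{ij}),\qquad H=\sum_{i,j}w_{ij}x_{ij}x_{ij}^\top,\qquad\delta=\hat\theta-\theta.$$
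For $k\in S$, we have $U_k=d_k-\mathbb Ed_k$ and $H_{kk}=V_k$. Set $v_0=N$ and $V_0=H_{00}=N(1+O(\varepsilon))$. By (3) and (4), for distinct $k,l\in S$,
$$|H_{kl}|\le v_kv_l/N,\qquad|H_{0k}|\le\varepsilon v_k.\tag{6}$$

**Lemma 2.** With probability $1-O(1/n)$, the MLE exists and is unique, $|U_k|\lesssim\sqrt{\ell V_k}$ for all $k\in S\cup\{0\}$, and
$$|\delta_k-U_k/V_k|\le\ell^2/v_k+\eta\quad(k\in S),\qquad|\delta_0-U_0/V_0|\le\ell^2/N+\varepsilon\eta.\tag{7}$$
On the same event, for $k\in S$, $r=0,1,2$ and $|x-\theta_k|\le1$,
$$|\hat m_k^{(r)}(x)-m_k^{(r)}(x)|\lesssim\eta v_k.\tag{8}$$

*Proof.* The bound on $U_k$ follows from Bernstein's inequality. Suppose that $c_l$, $l\in S\cup\{0\}$, are deterministic and $|c_l|\lesssim v_l/N$. Then $\sum_lc_lU_l/V_l$ is a sum over entries with coefficients $O(1/N)$ and variance $O(1/N)$. Thus, with probability $1-O(n^{-5})$,
$$\Big|\sum_lc_lU_l/V_l\Big|\lesssim\sqrt{\ell/N}.\tag{9}$$

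The likelihood equations are $H\delta+R(\delta)=U$, where $R$ is the Taylor remainder. Put $Q=\sum_{k\in S}v_k\delta_k^2/N$. For $\max_k|\delta_k|\le1$, inequality (3) gives
$$|R_k|\lesssim v_k(\delta_k^2+\delta_0^2+Q)\quad(k\in S),\qquad|R_0|\lesssim N(\delta_0^2+\varepsilon Q).$$
Let $D$ be the diagonal part of $H$, and write $\delta=D^{-1}U+z$. The equations become
$$z=-D^{-1}\{(H-D)D^{-1}U+(H-D)z+R(D^{-1}U+z)\}.\tag{10}$$

Let $z$ range over the box described by (7). Then
$$\delta_k^2\lesssim\ell/v_k+\eta^2,\qquad\delta_0^2\lesssim\ell/N+\varepsilon^2\eta^2,\qquad Q\lesssim s\ell/N+\varepsilon\eta^2.$$
By (6) and (9), coordinate $k\in S$ of the right side of (10) is at most a constant times
$$\sqrt{\ell/N}+s\ell^2/N+\varepsilon\eta+\ell/v_k+\eta^2=o(\ell^2/v_k+\eta).$$
Coordinate $0$ is at most a constant times
$$\varepsilon\big(\sqrt{\ell/N}+s\ell^2/N+\varepsilon\eta+\eta^2\big)+\ell/N=o(\ell^2/N+\varepsilon\eta).$$
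Brouwer's theorem gives a solution in the box. The vectors $x_{ij}$ span $\mathbb R^{1+s}$, so the log-likelihood is strictly concave and this solution is the unique MLE.

For (8), take $k=i\in S_\alpha$; the other case is symmetric. By (7),
$$\hat\beta_j-\beta_j=\delta_j-\delta_0=U_j/V_j+O(\ell^2/v_j+\eta).$$
Taylor's formula and (3) yield
$$\frac{\hat m_i^{(r)}(x)-m_i^{(r)}(x)}{v_i}=\sum_{j\in S_\beta}\frac{\sigma^{(r+1)}(x+\beta_j)}{v_i}\frac{U_j}{V_j}+O(s\ell^2/N+\varepsilon\eta).$$
The coefficients in the sum and their derivatives in $x$ are $O(v_j/N)$. In particular, the sum is $O(1)$-Lipschitz in $x$. Apply (9) on a grid of spacing $1/n$, and take a union bound over the grid, $i$ and $r$. ∎

On this event, define $\tilde\theta_k$ by $m_k(\tilde\theta_k)=d_k$, and put
$$\zeta_k=\sqrt{V_k}(\tilde\theta_k-\theta_k),\qquad g_k=\hat m_k(\theta_k)-m_k(\theta_k),\qquad\xi_k=-\frac{g_k}{\sqrt{V_k}}-\sqrt{V_k}\,\delta_0.$$
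Then $|\zeta_k|\lesssim\sqrt\ell$ and $|\xi_k|\lesssim\eta\sqrt{v_k}$.

With $x=\theta_k+\zeta/\sqrt{V_k}$, define the deterministic function
$$f_k^*(\zeta)=\sqrt{m_k'(x)}\,(x-\theta_k)-\frac{m_k''(x)}{6m_k'(x)^{3/2}}\{m_k'(x)(x-\theta_k)^2-1\}.$$
For $|\zeta|\le2\ell$, Taylor's formula gives
$$f_k^*(\zeta)=\zeta+\frac{\lambda_k}{6}(2\zeta^2+1)+r_k(\zeta),\qquad|r_k|+|r_k'|+|r_k''|\lesssim\frac{(1+|\zeta|)^3}{V_k}.\tag{11}$$
Finally, let $Z_0$ be the standardized number of edges from $S_\alpha^c$ to $S_\beta^c$. It is independent of $(d_k)_{k\in S}$.

**Lemma 3.** On the event of Lemma 2, $W_k=\zeta_k+O(\eta\sqrt{v_k})$ uniformly in $k\in S$. If (A3) holds, then uniformly in $k\in S$,
$$W_k=\zeta_k+\xi_k+O(\eta\sqrt\ell),\qquad W_k^*=f_k^*(\zeta_k)+\xi_k+O(\eta\sqrt\ell),$$
and both $W_0$ and $W_0^*$ equal $Z_0+\bar o_p(1)$.

*Proof.* The MLE satisfies $\hat m_k(\hat\theta_k)=d_k$. By (8),
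$$m_k(\hat\theta_k)-m_k(\tilde\theta_k)=-g_k+O(\eta v_k|\delta_k|).$$
The mean value theorem then gives
$$\hat\theta_k-\tilde\theta_k=-g_k/V_k+O\big(\eta\sqrt{\ell/v_k}+\eta^2\big).$$
Since $\hat a_k-a_k=\delta_k-\delta_0$, both expansions of $W_k$ follow. For the second, note that $\eta\sqrt{v_k}\le\rho\le1$ under (A3).

By (8) and $|\hat\theta_k-\tilde\theta_k|\lesssim\eta$, we have
$$\hat V_k=m_k'(\tilde\theta_k)(1+O(\eta)),\qquad\hat\lambda_k=\frac{m_k''(\tilde\theta_k)}{m_k'(\tilde\theta_k)^{3/2}}+O(\eta/\sqrt{v_k}).$$
Also $m_k'(\tilde\theta_k)/V_k=1+O(\sqrt{\ell/v_k})$. Hence
$$\widehat W_k=m_k'(\tilde\theta_k)^{1/2}(\tilde\theta_k-\theta_k)+\xi_k+O(\eta\sqrt\ell).$$
Substituting into the definition of $W_k^*$, and using $\hat\lambda_k=O(v_k^{-1/2})$, gives its expansion.

The entries in $S_\alpha\times S_\beta$ contribute variance at most $\varepsilon^2N$ to $U_0$. The last assertion therefore follows from (7), $\varepsilon\eta\sqrt N\le\rho$ and $\hat N=N(1+O(\eta))$. ∎

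### S3 Near independence of the degrees

**Lemma 4.** The law of $(d_k)_{k\in S}$ is within $2\varepsilon$ in total variation of the product of its marginals.

*Proof.* We first prove an auxiliary inequality. Let $X\sim\operatorname{Bin}(m,u)$, let $B_l\sim\operatorname{Bernoulli}(u_l)$ with $u_l\ge u$ for $1\le l\le r$, and let $L$ be a bounded integer variable, all independent. Put $T=X+\sum_lB_l+L$. We claim that
$$\mathbb E\Big(\mathbb E\Big[\prod_l(B_l-u_l)\,\Big|\,T\Big]\Big)^2\le r!\prod_l\frac{u_l^2(1-u_l)}{mu}.\tag{12}$$

Let $\nabla$ be the forward difference. For any function $f$,
$$\mathbb E\Big[f(T)\prod_l(B_l-u_l)\Big]=\mathbb E\nabla^rf(X+L)\prod_lu_l(1-u_l).$$
Let $T'$ be obtained from $T$ by replacing each $B_l$ with a $\operatorname{Bernoulli}(u)$ variable. Then $T'$ contains $m+r$ such variables. Bessel's inequality for their centered products of order $r$ gives
$$\binom{m+r}{r}\{u(1-u)\}^r\{\mathbb E\nabla^rf(X+L)\}^2\le\mathbb Ef(T')^2\le\mathbb Ef(T)^2\prod_l\frac{1-u}{1-u_l}.$$
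The last step bounds the likelihood ratio using $u_l\ge u$. Since $\binom{m+r}{r}\ge m^r/r!$, taking the supremum over $f$ proves (12).

The out-degrees are mutually independent, and so are the in-degrees. It remains to bound the mutual information $I$ between the two groups.

For $i\in S_\alpha$, let $X_i\sim\operatorname{Bin}(n-s_2,p_i)$ count the edges from $i$ into $S_\beta^c$. For $j\in S_\beta$, put $O^{(j)}=(X_i+A_{ij})_{i\in S_\alpha}$. Apply the chain rule over $j$, and in the $j$th term reveal all other columns in $S_\beta$. These columns are independent of $(d_j,O^{(j)})$, so
$$I\le\sum_{j\in S_\beta}I(d_j;O^{(j)}).$$

Fix $j$. Given $O^{(j)}$, the entries $A_{ij}$, $i\in S_\alpha$, are independent with means $p_{ij}+D_i$, where $D_i=\mathbb E[A_{ij}-p_{ij}\mid X_i+A_{ij}]$. The $D_i$ are independent and centered. By (12),
$$\mathbb ED_i^2\le\frac{w_{ij}p_{ij}}{(n-s_2)p_i}.$$
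The conditional law of $d_j$ has density
$$\mathbb E\Big[\prod_{i\in S_\alpha}\Big(1+D_i\frac{A_{ij}-p_{ij}}{w_{ij}}\Big)\,\Big|\,d_j\Big]$$
with respect to its marginal law, where the $D_i$ are held fixed.

Expand this product. Use the orthogonality of products of the $D_i$, and apply (12) with the $\operatorname{Bin}(n-s_1,p_j)$ part of $d_j$. Bounding information by the expected $\chi^2$ divergence, we obtain
$$I(d_j;O^{(j)})\le\sum_{\emptyset\ne J\subset S_\alpha}|J|!\prod_{i\in J}\frac{p_{ij}^2}{(n-s_1)(n-s_2)p_ip_j}\le\sum_{r\ge1}\Big(\frac{2\varepsilon p_j}{np}\Big)^r.$$
The last step uses (3). Thus $I\le4\varepsilon^2$, and Pinsker's inequality completes the proof. ∎

### S4 Normal approximation on a lattice

We treat two cases together. In case I, let $f_k(\zeta)=\zeta$ and $\nu_k=V_k^{-1/2}$. In case II, let $f_k=f_k^*$ and $\nu_k=V_k^{-1}$. Define
$$y_k(t)=f_k\big(\sqrt{V_k}\{m_k^{-1}(t)-\theta_k\}\big),\qquad|t-\mathbb Ed_k|\le\ell\sqrt{V_k},$$
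and continue $y_k$ linearly to $\mathbb R$ with a continuous derivative. By (11),
$$y_k'=V_k^{-1/2}(1+o(1)),\qquad|y_k''|\lesssim V_k^{-3/2}\quad\text{almost everywhere}.\tag{13}$$

**Lemma 5.** Let $Y$ have independent coordinates distributed as $y_k(d_k)$, $k\in F$. If $\tau_2=\tau_2(F)\le1$, then
$$\Delta(Y)\lesssim\Big(\sum_{k\in F}\nu_k^2\Big)^{1/2}+\tau_2^{1/5}.$$

*Proof. Step 1: a local limit formula.* Drop the index $k$. Take an integer $t$ with $|t-\mathbb Ed|\le\ell\sqrt V$, and put $x=m^{-1}(t)$ and $\zeta=\sqrt V(x-\theta)$.

If $\theta$ is replaced by $x$, then $d$ has mean $t$ and variance $V'=m'(x)\asymp V$. Its centered characteristic function has modulus at most $e^{-2V'u^2/\pi^2}$ on $[-\pi,\pi]$. For $|u|\le V^{-1/3}$, its real part is $e^{-V'u^2/2}\{1+O(Vu^4+V^2u^6)\}$. Fourier inversion shows that the mass at $t$ is $(2\pi V')^{-1/2}(1+O(1/V))$.

Tilting back to $\theta$, we get
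$$\begin{aligned}\mathbb P(d=t)&=\frac{1+O(1/V)}{\sqrt{2\pi m'(x)}}\exp\Big\{-\int_\theta^x(z-\theta)m'(z)\,dz\Big\}\\&=\frac{\sqrt V}{m'(x)}\,\phi(\zeta)\exp\Big\{\frac{\lambda\zeta}{2}-\frac{\lambda\zeta^3}{3}+O\Big(\frac{1+\zeta^4}{V}\Big)\Big\}.\end{aligned}$$
By (11), $(f^*)'(\zeta)\phi(f^*(\zeta))$ has the same expansion as the product of the last two factors. Hence, in both cases,
$$\mathbb P(d=t)=y'(t)\phi(y(t))\{1+O(\nu(1+|y(t)|)^4)\}.\tag{14}$$

*Step 2: two couplings.* Let $\Lambda_t$ be the piecewise linear function that equals $1$ at $y(t)$ and $0$ at every other point of the grid $y(\mathbb Z)$. By (13), $\omega_t=\int\Lambda_t=y'(t)(1+O(1/V))$. The density $\Lambda_t/\omega_t$ has mean
$$y(t)+\tfrac13\{y(t+1)-2y(t)+y(t-1)\}=y(t)+O(V^{-3/2}).$$

First, given $Y=y(t)$, draw $Y^+$ from $\Lambda_t/\omega_t$. The density of $Y^+$ linearly interpolates the values $\mathbb P(d=t)/\omega_t$. By (14), it equals $\phi(z)\{1+O(\nu(1+|z|)^4)\}$ for $|z|\le\ell/2$.

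Second, given a standard normal $G$, put $Y^-=y(t)$ with probability $\Lambda_t(G)$. Then $\mathbb E[Y^-\mid G]=G$. For $|y(t)|\le\ell/2$,
$$\mathbb P(Y^-=y(t))=\omega_t\phi(y(t))\{1+O((1+y(t)^2)/V)\}.$$

All four variables have mass $O(n^{-10})$ outside $[-\ell/2,\ell/2]$, by Bernstein's inequality and the Gaussian tail bound. Thus the squared Hellinger distances between $Y^+$ and $G$, and between $Y^-$ and $Y$, are $O(\nu^2)$. Perform both constructions independently in each coordinate. For the resulting vectors,
$$d_{\rm TV}(Y^+,G)+d_{\rm TV}(Y^-,Y)\lesssim\Big(\sum_k\nu_k^2\Big)^{1/2}.\tag{15}$$

*Step 3: removing the smoothing.* Use the inner product $\langle x,z\rangle=\sum_kV_kx_kz_k$, and let $E_t$ be its ball of radius $t$. After multiplication by $\sqrt{V_k}$, the coordinates of $Y^--G$ given $G$, and of $Y^+-Y$ given $Y$, are independent and bounded by $2$. The first vector is centered. The conditional mean of the second has norm $O(\sqrt{\tau_2})$, hence at most a constant $C_0$.

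Let $K$ be convex and $t>C_0$. If $G\notin K+E_t$, there is a unit vector $u$, determined by $G$, with $\langle u,z-G\rangle\ge t$ for all $z\in K$. Hoeffding's inequality gives
$$\mathbb P(Y^-\in K)\le\mathbb P(G\in K+E_t)+e^{-t^2/8}.$$
If $Y\notin K$, there is a unit vector $u$, determined by $Y$, with $\langle u,z-Y\rangle\le0$ for all $z\in K$. Then $Y^+\in K\ominus E_t$ forces $\langle u,Y^+-Y\rangle\le-t$. Therefore
$$\mathbb P(Y\in K)\ge\mathbb P(Y^+\in K\ominus E_t)-e^{-(t-C_0)^2/8}.$$
By (5), the shell between $K\ominus E_t$ and $K+E_t$ has Gaussian measure $O(t\tau_2^{1/4})$. Combine these bounds with (15), and take $t=C_0+\tau_2^{-1/20}$. ∎

### S5 Upper bounds in Theorems 1 and 2

Let $X=W_F$ in case I and $X=W_F^*$ in case II. Put $Y_F=(Z_0,(y_k(d_k))_{k\in F})$.

**Lemma 6.** If (A3) holds and $\tau_2(F)\le1$, then $|\Delta(X)-\Delta(Y_F)|=\bar o(1)$.

*Proof.* We show that the vector $(\xi_k)$ lies almost entirely in a fixed subspace of small dimension.

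For every real $b$, the function $z\mapsto\sigma(z+b)$ is analytic and bounded by $1$ on $|\operatorname{Im}z|\le\pi/2$. A function that is analytic and bounded by $1$ in the Bernstein ellipse with parameter $\varrho$ has a polynomial approximation of degree $r$ with uniform error at most $2\varrho^{-r}/(\varrho-1)$ [20, Theorem 8.2]. On $[-\ell,\ell]$ we may take $\varrho=1+1/\ell$. Degree $r=\lceil10\ell^2\rceil$ then gives error at most $n^{-5}$, uniformly in $b$.

It follows that $g_i=P(\theta_i)+O(n^{-4})$ for all $i\in S_\alpha$, where $P$ is a random polynomial of degree at most $r$. The same holds on $S_\beta$ with another polynomial.

Let $\mathcal L$ be spanned by the following vectors: the coordinate vector $e_0$; the vector $(\sqrt{V_k})_{k\in F}$; and the restrictions of $(\theta_k^h/\sqrt{V_k})_{k\in F}$, $0\le h\le r$, to each of the two supports. This subspace is deterministic and has dimension $O(\ell^2)$. The vector $(\xi_k)_{k\in F}$ is within $O(n^{-3})$ of $\mathcal L$, and its norm is $O(\rho)$.

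By Lemma 3, outside an event of probability $\bar o(1)$,
$$X-Y_F=\xi'+\xi'',\qquad\xi'\in\mathcal L,\quad|\xi'|\le\rho_1,\quad|\xi''|\le\rho_2,$$
for deterministic $\rho_1=\bar o(1)$ and $\rho_2=C\eta\sqrt{\ell|F|}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and put $M=4\rho_1^2\Pi+4\rho_2^2I$. Then $\xi'+\xi''$ lies in the ellipsoid associated with $M$, and
$$\|M\|_{\rm HS}^{1/2}\lesssim\rho_1\sqrt\ell+\eta\sqrt\ell\,|F|^{3/4}.$$
Hölder's inequality and (4) give
$$|F|\le\Big(\sum_{k\in F}V_k\Big)^{2/3}\tau_2(F)^{1/3}\lesssim(\varepsilon N)^{2/3}.$$
Thus $\eta|F|^{3/4}\lesssim\rho$, and Lemma 1 applies. ∎

The variable $Z_0$ is independent of the other coordinates of $Y_F$, and a convex set meets each line in an interval. By the one-dimensional Berry–Esseen theorem, replacing $Z_0$ with a standard normal variable costs $O(N^{-1/2})$. Sections of convex sets are convex, so Lemmas 4–6 give
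$$\Delta(X)\lesssim\Big(\sum_{k\in F}\nu_k^2\Big)^{1/2}+\tau_2(F)^{1/5}+\bar o(1)$$
under (A3), whenever $\tau_2(F)\le1$. In case II this is the upper bound in Theorem 2, which is trivial for $\tau_2(F)>1$.

In case I we may assume $\tau_1(F)\le1$, so that $\tau_2(F)\lesssim n^{-\kappa}$. This proves the upper bound in Theorem 1 under (A3). For $F=S$, the Cauchy–Schwarz inequality gives $s^2\lesssim\varepsilon N\tau_1(S)$. Hence
$$\tau_1(S)\le4\ell\quad\text{implies (A3)},\tag{16}$$
which covers that case too.

### S6 Lower bound in Theorem 1

Take the indices of $F$ in increasing order of $V_k$ until the sum of their $V_k^{-1}$ reaches $\min\{\tau_1(F),\ell\}$. Call the resulting set $F'$, so that $\tau_1(F')\le\ell+1$. We claim that
$$\eta^2\sum_{k\in F'}v_k=\bar o(1).\tag{17}$$

Under (A3), the left side is at most $\rho^2$. Otherwise $F=S$, and $\tau_1(S)>4\ell$ by (16). Then $|F'|\le s/2$, since $|F'|>s/2$ would imply $\tau_1(S)\le2\tau_1(F')$. By (4), $\max_{k\in F'}V_k\lesssim\varepsilon N/s$. Consequently,
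$$\sum_{k\in F'}v_k\lesssim\min\{\varepsilon N,\ \ell(\varepsilon N/s)^2\},$$
and (17) follows.

Let $\lambda=(\lambda_k)_{k\in F'}$. By (4) and the identity $(1-2p_k)^2=1-4v_k/n$,
$$|\lambda|^2=\tau_1(F')+O(s/n+\varepsilon\ell)=\tau_1(F')+\bar o(1).$$
If $\lambda=0$, the asserted bound is trivial. Otherwise put $u=\lambda/|\lambda|$ and $Z_k=U_k/\sqrt{V_k}$. On the event of Lemma 2, Taylor's formula gives
$$\zeta_k=Z_k-\lambda_kZ_k^2/2+O(\ell^{3/2}/V_k).$$
Using Lemma 3, (17) and $\tau_2(F')=\bar o(1)$, we obtain
$$\sum_{k\in F'}u_kW_k=\sum_{k\in F'}u_kZ_k-\frac12\sum_{k\in F'}u_k\lambda_kZ_k^2+\bar o_p(1).$$

By Lemma 4, we may treat the $Z_k$ as independent. The first sum is then within $\bar o(1)$ of $N(0,1)$ in Kolmogorov distance, by the Berry–Esseen theorem. The second has mean $|\lambda|$ and variance $O(\max_k\lambda_k^2)=\bar o(1)$.

Hence the half-space $\{x:\sum_{k\in F'}u_kx_k\le-|\lambda|/4\}$ has probability $\Phi(|\lambda|/4)+\bar o(1)$ under $W_F$, and probability $\Phi(-|\lambda|/4)$ under $G$. This proves the bound with $\min\{\tau_1(F),\ell\}$ in place of $\tau_1(F)$. Since $1-\Phi(\sqrt\ell/4)=\bar o(1)$, Theorem 1 follows. ∎

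### S7 Necessity in Theorem 2 and proof of Theorem 3

**Lemma 7.** Let $\|x\|^2=\sum_kb_kx_k^2$, where $b_k>0$ and $\max_kb_k^2=o(\sum_kb_k^2)$. Let $\Gamma$ be a deterministic set with finitely many points in each ball. Suppose that, with probability tending to one, $X\in\Gamma$ and
$$\min_{x\in\Gamma}\|G-x\|^2\ge c\Big(\sum_kb_k^2\Big)^{1/2}$$
for a fixed $c>0$. Then $\Delta(X)$ does not tend to zero.

*Proof.* Put $b=\sum_kb_k$. By Lyapunov's theorem, $(\|G\|^2-b)/(2\sum_kb_k^2)^{1/2}$ is asymptotically standard normal. Let $K$ be the convex hull of $\{x\in\Gamma:\|x\|^2\le b\}$. If $\Delta(X)\to0$, then
$$\mathbb P(X\in K)\ge\mathbb P(\|X\|^2\le b)-o(1)=1/2-o(1).$$

If $g\in K$, one of the points $x$ generating $K$ satisfies $\sum_kb_kg_kx_k\ge\|g\|^2$. For this point, $\|g-x\|^2\le b-\|g\|^2$. Hence $\mathbb P(G\in K)\le\Phi(-c/\sqrt2)+o(1)$, a contradiction. ∎

*Necessity in Theorem 2.* Suppose that $\Delta(W_F^*)\to0$ but $\tau_2(F)\ge c\in(0,1)$ along a subsequence. Deleting coordinates does not increase $\Delta$, and $\max_kV_k^{-2}\to0$. We may therefore shrink $F$ so that $\tau_2(F)\to c$. Lemma 6 then gives $\Delta((y_k(d_k))_{k\in F})\to0$.

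Take $\Gamma=\prod_{k\in F}y_k(\mathbb Z)$ and $b_k=V_k^{-1}$. Then
$$\min_{x\in\Gamma}\|G-x\|^2=\sum_{k\in F}V_k^{-1}\operatorname{dist}(G_k,y_k(\mathbb Z))^2.$$
By (13), the terms are independent, are bounded by $V_k^{-2}$, and have means at least $c_1V_k^{-2}$ for an absolute $c_1>0$. The variance of the sum is at most $\sum_kV_k^{-4}\to0$. So the sum exceeds $c_1c/2$ with probability tending to one, contradicting Lemma 7. ∎

*Proof of Theorem 3.* Suppose that $s\ge c\bar V^2$ along a subsequence, for some $c>0$. Then $s$ grows polynomially in $n$. Put $q=s+1$.

The variables $Z_k=U_k/\sqrt{V_k}$, $k\in S$, have bounded fourth moments and are independent within each support. Thus $\sum_kZ_k^2\le2s$ with probability tending to one. The number of degree vectors satisfying this inequality is at most
$$e^{2s}\prod_{k\in S}\sum_{t\in\mathbb Z}e^{-(t-\mathbb Ed_k)^2/V_k}\le(C\bar V)^{s/2}.$$
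There are at most $n^2+1$ values of $d_+$. Hence, with probability tending to one, $X$ lies in a deterministic set $\Gamma$ with $|\Gamma|\le(C_1\bar V)^{q/2}$.

The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. Any ball of squared radius $c_2q/\bar V$ therefore has Gaussian measure at most $(ec_2/\bar V)^{q/2}$. Choose $c_2=1/(2eC_1)$. With probability at least $1-2^{-q/2}$,
$$\min_{x\in\Gamma}|G-x|^2\ge c_2q/\bar V\ge c_2\sqrt{cq}.$$
Lemma 7 with $b_k=1$ shows that $\Delta(X)$ does not tend to zero. ∎

## References

[1] Holland P W, Leinhardt S. An exponential family of probability distributions for directed graphs. *Journal of the American Statistical Association*, **1981**, 76: 33–50.

[2] Chatterjee S, Diaconis P, Sly A. Random graphs with a given degree sequence. *Annals of Applied Probability*, **2011**, 21: 1400–1435.

[3] Yan T, Xu J. A central limit theorem in the β-model for undirected random graphs with a diverging number of vertices. *Biometrika*, **2013**, 100: 519–524.

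[4] Yan T, Leng C, Zhu J. Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. *Annals of Statistics*, **2016**, 44: 31–57.

[5] Chen M, Kato K, Leng C. Analysis of networks via the sparse β-model. *Journal of the Royal Statistical Society: Series B*, **2021**, 83: 887–910.

[6] Xu Z A, Feng Q Q. Sparse β model for the directed networks. *JUSTC*, **2025**, 55. DOI: 10.52396/JUSTC-2024-0139.

[7] Stein S, Leng C. An annotated graph model with differential degree heterogeneity for directed networks. *Journal of Machine Learning Research*, **2023**, 24.

[8] Feng Q, Jin J, Tian Y, Yan T. Subgraph counting estimation for the β-model in sparse networks. arXiv: 2607.05273, **2026**.

[9] Shao M, Zhang Y, Wang Q, et al. L-2 regularized maximum likelihood for β-model in large and sparse networks. arXiv: 2110.11856.

[10] Yan T, Li Y, Xu J, et al. Wilks' theorems in the β-model. arXiv: 2211.10055, **2022**.

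[11] Chang J, Hu Q, Kolaczyk E D, et al. Edge differentially private estimation in the β-model via jittering and method of moments. *Annals of Statistics*, **2024**, 52: 708–728.

[12] Raič M. A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli*, **2019**, 25: 2824–2853.

[13] Fang X, Koike Y. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Annals of Applied Probability*, **2024**, 34: 2065–2106.

[14] Portnoy S. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, **1988**, 16: 356–366.

[15] Barndorff-Nielsen O E. Inference on full or partial parameters based on the standardized signed log likelihood ratio. *Biometrika*, **1986**, 73: 307–322.

[16] Carter A V. Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*, **2002**, 30: 708–730.

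[17] McKay B D, Skerman F. Degree sequences of random digraphs and bipartite graphs. *Journal of Combinatorics*, **2016**, 7: 21–49.

[18] Nazarov F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1807. Berlin: Springer, **2003**: 169–187.

[19] Elekes G. A geometric inequality and the complexity of computing volume. *Discrete & Computational Geometry*, **1986**, 1: 289–292.

[20] Trefethen L N. Approximation Theory and Approximation Practice. Philadelphia: SIAM, **2013**.
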